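# Sublinear Sample Complexity of Data-Driven Projections in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection matrix learned from past linear programs (LPs) lets one solve a future $n$-variable LP in few variables. The known guarantee for general distributions of LPs asks for more than $n$ training instances, and it deteriorates as columns are added. We show that additional columns can instead replace data. Suppose that the learner may output $K=\lambda k$ columns and must match, within $\varepsilon$, the expected value of the best $k$-column projection. Once $\lambda$ exceeds a polylogarithmic threshold, $\tilde{\mathrm O}(nk^2/(\varepsilon\sqrt\lambda))$ instances suffice. This bound is independent of the number of constraints and polylogarithmic in the conditioning. We also prove that every learner needs $\tilde\Omega(nk/(\varepsilon\sqrt\lambda))$ instances. For fixed $k$, the sample complexity is therefore $\tilde\Theta(n/(\varepsilon\sqrt K))$. For nearly symmetric LPs with polynomially many constraints, it drops to $\tilde\Theta(n/K)$ for fixed $k$ and $\varepsilon$. A constant-factor reduction of such LPs can thus be learned from polylogarithmically many instances.

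## 1 Introduction

Many applications solve a long stream of similar linear programs (LPs). One way to make each of them cheaper, with any solver, is to restrict its $n$ variables to the column space of a *projection matrix*. The matrix can be drawn at random, which requires no data [1, 25]. However, a Gaussian subspace can incur a loss bounded away from zero even when its dimension is a large fraction of $n$ [24]. Sakaue and Oki [23] proposed learning the matrix from past instances. They proved that $\tilde{\mathrm O}(nk^2/\varepsilon^2)$ instances suffice for uniform convergence over $k$-column matrices, and that uniform convergence requires $\Omega(nk/\varepsilon)$ instances.

These bounds give no guarantee in the regime that motivates the approach. Dimension reduction is wanted when $n$ is large, and then one rarely has $n$ past instances. The experiments in [23] use only 200 training instances, with $n$ up to 500 and up to $n/10$ columns, and that paper points to few-shot learning as a future direction. This leads to a basic question: *can a good projection be learned from far fewer than $n$ instances, and how many columns does this cost?*

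### 1.1 Our contribution

We let the learner output $K=\lambda k$ columns and compare it with the best $k$-column matrix. Objectives, constraint matrices and right-hand sides may all vary, and the best subspace need not contain any optimal solution. We obtain the following bounds on the number of instances needed for additive error $\varepsilon$.

| Class of LPs | Sufficient | Necessary |
|---|---|---|
| Any number of constraints | $\tilde{\mathrm O}\big(nk^2/(\varepsilon\sqrt\lambda)\big)$ (Theorem 4.3) | $\tilde\Omega\big(nk/(\varepsilon\sqrt\lambda)\big)$ (Theorem 4.5) |
| $\rho$-symmetric, $\mathrm{poly}(n)$ constraints | $\tilde{\mathrm O}\big(\rho^2nk^2/(\varepsilon^3\lambda)\big)$ (Theorem 5.2) | $\Omega\big(nk/(\varepsilon\lambda)\big)$ (Theorem 5.4) |

The upper bounds require $\lambda$ to exceed a polylogarithmic threshold. The lower bounds hold for $k\le K\le n/10^4$.

**Sample complexity.** For fixed $k$, the first row determines the sample complexity as $\tilde\Theta(n/(\varepsilon\sqrt K))$. For example, $\tilde{\mathrm O}(\sqrt n/\varepsilon)$ instances suffice to discard 99% of the variables while matching the best $k$-dimensional subspace. Our learner computes a mean and a covariance from data and draws its columns from the resulting Gaussian distribution. The main geometric step is Lemma 4.2: a suitable random flat of dimension $\tilde{\mathrm O}(p^2)$ is likely to meet any given convex subset that occupies an $e^{-p}$ fraction of a convex body.

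**Few-shot learning.** The second row covers, for instance, LPs with balanced two-sided constraints. Up to logarithms, the sample size there depends on $n$ only through the compression ratio $n/K$. For fixed $k$, $\rho$ and $\varepsilon$, a constant ratio needs only polylogarithmically many instances.

### 1.2 Related work

**Data-driven projections.** The framework of [23] has been extended to instance-dependent projections [15] and to quadratic programs [22]. Ye, Amin and Ozdaglar [26] and Ye and Bennouna [27] use sample compression to obtain $\tilde{\mathrm O}(d^*/\varepsilon)$ bounds. There the feasible region is fixed, and $d^*$ is the dimension spanned by differences of possible optimal solutions. This dimension can be $n$ even when a single column is nearly optimal. We make no assumption on it.

**Random subspaces.** Indyk, Vakilian and Yuan [14] append random rows to learned sketches to retain worst-case guarantees. Lacotte, Pilanci and Pavone [18] adapt the covariance of a random subspace to the instance being solved. In our setting, the subspace is fixed before the instance arrives, and randomness serves to save samples. Lemma 4.1 is a variant of Gordon's results on Gaussian subspaces [12], proved by the minimum-norm construction used in [5, 24].

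**Other tools.** We use the volume argument of the center-of-gravity method [20], sample compression with side information [21], and recent theorems on isotropic convex bodies [3, 17]. Taking the better of two hypotheses is known to give fast rates in online learning [2], and Lemma 3.2 uses the same effect. Section 5 adapts potential arguments from the second-order perceptron [6] and online row sampling [7]. The lower bound draws on Gluskin's random polytopes [10], their use in [11] to obstruct all projections of a body simultaneously, and subspace designs [13].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B^n$ for the unit ball, and $\Pi_W$ for the orthogonal projection onto $W$. We identify $\mathbb R^{n\times k}$ with $\mathbb R^D$, where $D=nk$. The vector $g$ is standard Gaussian. A *gauge* is a nonnegative, convex, positively homogeneous function. The symbols $C$ and $c_0$ denote large and small positive absolute constants, which may change between occurrences. Measurability is assumed throughout.

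## 2 Data-driven projection with additional columns

An instance $\pi=(c,A,b)$ asks to maximize $c^\top x$ over $X_\pi=\{x\in\mathbb R^n: Ax\le b\}$. For a matrix $P$ with $n$ rows, the projected LP has value
$$u(P,\pi)=\max\{c^\top Py: APy\le b\}.$$
Its solution $Py$ is feasible for $\pi$. The value depends only on the column space of $P$, and it cannot decrease when that space grows.

**Assumption 2.1.** There are known $0<r\le R$ such that every instance satisfies $rB^n\subseteq X_\pi\subseteq RB^n$ and has optimal value at most $1$.

Thus $u\in[0,1]$. Put $\kappa=R/r$. In the upper bounds, we rescale so that $R=1$ and $r=1/\kappa$. For a distribution $\mathcal D$ of instances, let
$$\mathrm{OPT}_k=\sup_{P\in\mathbb R^{n\times k}}\mathbb E_{\pi\sim\mathcal D}\,u(P,\pi).$$
Let $k\le K\le n$ and $\lambda=K/k$. A learner receives independent samples $\pi_1,\dots,\pi_N$ from $\mathcal D$ and outputs one matrix $\hat P$ with at most $K$ columns. Its error is
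$$\mathrm{err}(\hat P)=\mathrm{OPT}_k-\mathbb E_{\pi\sim\mathcal D}\,u(\hat P,\pi).$$

**Remark 2.2 (Role of the assumption).** Sakaue and Oki require only that the origin be feasible and the values bounded. We add the two balls customary for cutting-plane methods, and our bounds depend on them only through $\log\kappa$. If a feasibility tolerance is acceptable, any bounded region containing the origin can be enlarged by a small cube to provide the inner ball.

## 3 Learning from short descriptions

This section reduces learning to describing a good matrix by a few training instances. Fix a precision $\eta\in(0,1]$. For the analysis, fix $P^*\in\mathbb R^{n\times k}$ with orthonormal columns such that $\mathbb E\,u(P^*,\pi)\ge\mathrm{OPT}_k-\eta$.

### 3.1 Labeling instances

The condition $u(P,\pi)\ge v$ is not convex in $P$, but it becomes convex once the reduced solution $y$ is specified. Let $\mathcal Y\subseteq B^k$ be an $\eta/(2\kappa)$-net of $B^k$ of size at most $(5\kappa/\eta)^k$. The set of *labels* is
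$$\mathcal L=\mathcal Y\times(\eta\mathbb Z\cap[-3,1]),\qquad |\mathcal L|\le(5\kappa/\eta)^{k+1}.$$
For a label $\ell=(y,v)$, put $X_\pi^v=\{x\in X_\pi:c^\top x\ge v\}$ and define
$$\mathcal C(\pi,\ell)=\{P:Py\in X_\pi^v\},\qquad
\mathcal C^\circ(\pi,\ell)=\{P:Py+\tfrac\eta2(X_\pi\cap-X_\pi)\subseteq X_\pi^v\}.$$
Both are closed convex subsets of $\mathbb R^D$. For any $P_0,\dots,P_s\in\mathbb R^{n\times k}$, their concatenation satisfies
$$\operatorname{span}\{P_0,\dots,P_s\}\cap\mathcal C(\pi,\ell)\ne\emptyset\ \Longrightarrow\ u([P_0,\dots,P_s],\pi)\ge v.\tag{1}$$

**Lemma 3.1.** Every instance $\pi$ has a label $\ell=(y,v)$ with $v\ge u(P^*,\pi)-3\eta$ and $P^*\in\mathcal C^\circ(\pi,\ell)$. For this label, $\mathcal C(\pi,\ell)$ contains the ball of radius $\eta/(2\kappa)$ around $P^*$.

*Proof.* Let $y^*$ attain $u^*=u(P^*,\pi)$. Then $|y^*|=|P^*y^*|\le1$. Choose $y\in\mathcal Y$ within $\eta/(2\kappa)$ of $(1-\eta)y^*$. Let $v$ be the largest multiple of $\eta$ not exceeding $u^*-2\eta$.

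We can write $P^*y=(1-\eta)P^*y^*+\frac\eta2x_0$ with $x_0\in rB^n\subseteq X_\pi\cap-X_\pi$. For any $x\in X_\pi\cap-X_\pi$, the point $P^*y+\frac\eta2x$ is a convex combination of feasible points. Since $c^\top x_0,c^\top x\ge-1$, its objective value is at least $(1-\eta)u^*-\eta\ge v$. Finally, $|P-P^*|\le\eta/(2\kappa)$ implies $(P-P^*)y\in\frac\eta2rB^n$, which gives the last claim. ∎

We denote such a label of $\pi_i$ by $\ell_i=(y_i,v_i)$. The learner does not know these labels.

### 3.2 Selecting a projection matrix

For an integer $T\ge1$, a *decoder* maps each sequence of at most $T$ labeled instances to a matrix with at most $K/2$ columns. Its *candidates* are its outputs on all such sequences of training instances, with arbitrary labels from $\mathcal L$. The learner finds candidates $P_1,P_2$ maximizing
$$\sum_{i=1}^N\max\{u(P_1,\pi_i),u(P_2,\pi_i)\}$$
and returns $\hat P=[P_1,P_2]$.

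**Lemma 3.2.** Fix a decoder independently of the sample, and let $\delta\in(0,1)$. With probability at least $1-\delta/2$, the following implication holds. If some candidate $P$ satisfies $u(P,\pi_i)\ge v_i$ for all $i$, then
$$\mathrm{err}(\hat P)\le4\eta+\Delta_0,\qquad\text{where }\Delta_0=\frac8N\Big(3T\ln(2N|\mathcal L|)+\ln\frac2\delta\Big).$$

*Proof.* Let $w=\max\{u(P^*,\cdot)-3\eta,0\}$. For a pair of candidates, put $u_j=u(P_j,\cdot)$ and $f=\max\{u_1,u_2\}-w$. Let $f_+$ and $f_-$ be the positive and negative parts of $f$, and let $Z=f_+-2f_-$.

Consider the selected pair. By hypothesis, some candidate has value at least $w$ on every training instance. Pairing it with $P_1$ or with $P_2$ cannot improve the selected pair. Hence
$$\sum_if(\pi_i)\ge\max_{j=1,2}\sum_i(u_j-w)_+(\pi_i)\ge\frac12\sum_if_+(\pi_i),$$
which means that $\sum_iZ(\pi_i)\ge0$.

Now fix two sequences of indices and labels, and condition on the at most $2T$ instances they name. This determines $f$. Suppose that $\Delta=-\mathbb Ef>\Delta_0$. Since $e^x\le1+x+x^2$ for $x\le1$, and $Z^2\le f_++4f_-$, we have
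$$\mathbb Ee^{Z/8}\le1+\tfrac9{64}\mathbb Ef_+-\tfrac{12}{64}\mathbb Ef_-\le e^{-\Delta/8}.$$
The remaining instances are independent, and $Z,\Delta\le1$. By Markov's inequality, $\sum_iZ(\pi_i)\ge0$ has conditional probability at most $e^{T/2-N\Delta_0/8}$.

There are at most $(2N|\mathcal L|)^{2T}$ pairs of sequences. So, outside an event of probability $\delta/2$, every pair with $\sum_iZ(\pi_i)\ge0$ has $\mathbb Ef\ge-\Delta_0$. The lemma follows from $u(\hat P,\cdot)\ge w+f$ and $\mathbb Ew\ge\mathrm{OPT}_k-4\eta$. ∎

## 4 Sample complexity

We first outline the upper bound. Starting from a ball of matrices, we intersect with the sets $\mathcal C(\pi_i,\ell_i)$ as long as one of them reduces the volume by a factor larger than $e^p$. This stops after $\tilde{\mathrm O}(nk/p)$ steps. A typical matrix in the final body may still be useless, because each training instance is only guaranteed to accept an $e^{-p}$ fraction of the body. We show that linear combinations of $\tilde{\mathrm O}(p^2)$ random matrices nevertheless reach each of these small subsets.

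### 4.1 Upper bound

Below, $\Gamma=[g_1,\dots,g_s]$ is a $D\times s$ standard Gaussian matrix, and $0<\beta\le1/2$.

**Lemma 4.1.** Let $\|\cdot\|$ be a gauge on $\mathbb R^D$, let $a\in\mathbb R^D$, and let $W$ be a subspace with $\mathbb E\|\Pi_{W^\perp}g\|\le\omega$. If
$$s\ge C\big(\dim W+(1+|a|^2\omega^2)\ln(1/\beta)\big),$$
then, with probability at least $1-\beta$, some $z\in\mathbb R^s$ satisfies $\|\Gamma z-a\|\le1$.

*Proof.* We may assume $a\ne0$. Replace $W$ by $W+\operatorname{span}\{a\}$. By Jensen's inequality, the bound $\omega$ remains valid.

View $\Pi_W\Gamma$ as a $\dim W\times s$ Gaussian matrix. With probability at least $1-\beta/2$, its smallest singular value is at least $\sqrt s-\sqrt{\dim W}-\sqrt{2\ln(2/\beta)}\ge\sqrt s/2$ [8]. The minimum-norm solution of $\Pi_W\Gamma z=a$ then has $|z|\le2|a|/\sqrt s$. The matrix $\Pi_{W^\perp}\Gamma$ is independent of $\Pi_W\Gamma$. Conditionally on the latter, $\Gamma z-a=\Pi_{W^\perp}\Gamma z$ is thus distributed as $|z|\Pi_{W^\perp}g$.

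For every unit vector $e\in W^\perp$, Jensen's inequality gives $\omega\ge\mathbb E\|\langle g,e\rangle e\|\ge\|e\|/\sqrt{2\pi}$. So $x\mapsto\|\Pi_{W^\perp}x\|$ is $\sqrt{2\pi}\,\omega$-Lipschitz. By Gaussian concentration, with conditional probability at least $1-\beta/2$,
$$\|\Gamma z-a\|\le\frac{2|a|\omega}{\sqrt s}\Big(1+\sqrt{4\pi\ln(2/\beta)}\Big)\le1.\qquad∎$$

A convex body $Q\subseteq\mathbb R^D$ is *isotropic* if a uniform point $X$ of $Q$ has mean zero and identity covariance. We use four known facts.

- **(F1)** A closed halfspace containing the centroid of any convex body contains at least $1/e$ of its volume (Grünbaum; see [4]).
- **(F2)** If $Q$ is isotropic and $|\theta|=1$, then $\Pr[\langle\theta,X\rangle\ge t]\le2e^{-c_0t}$ for $t\ge0$ (Borell; see [4]).
- **(F3)** If $Q$ is isotropic, the projection of $X$ onto any $q$-dimensional subspace has density at most $C_0^q$, for an absolute constant $C_0$. This is the slicing theorem of Klartag and Lehec [17], in its equivalent form for log-concave densities [4].
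- **(F4)** If $Q$ is isotropic and $\|x\|_Q=\inf\{t>0:x\in tQ\}$, then $\mathbb E\|g\|_Q\le C\ln(2D)$. This is due to Bizeul and Klartag [3]. Since it is recent, Appendix B includes a proof.

**Lemma 4.2.** Let $Q\subseteq\mathbb R^D$ be a convex body with centroid $M$ and covariance $\Sigma$. Let $\mathcal C$ be a closed convex set with $\operatorname{vol}(Q\cap\mathcal C)\ge e^{-p}\operatorname{vol}(Q)$, where $p\ge1$. If $s\ge Cp^2\ln^2(2D)\ln(1/\beta)$, then the flat $\{M+\Sigma^{1/2}\Gamma z:z\in\mathbb R^s\}$ meets $\mathcal C$ with probability at least $1-\beta$.

*Proof.* After an affine change of coordinates, $Q$ is isotropic. Let $Q'=Q\cap\mathcal C$ have centroid $a$ and covariance $\Sigma'$. We bound the three quantities in Lemma 4.1.

First, if $a\ne0$, the halfspace $\{x:\langle a,x\rangle\ge|a|^2\}$ contains at least an $e^{-p-1}$ fraction of $Q$ by (F1). Hence $|a|\le Cp$ by (F2).

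Second, put $\alpha=1/(6eC_0)$. Let $W$ be spanned by the eigenvectors of $\Sigma'$ with eigenvalues below $\alpha^2$, and suppose that $q=\dim W\ge1$. By Markov's inequality, at least half of $Q'$ satisfies $|\Pi_W(x-a)|\le\alpha\sqrt{2q}$. A $q$-dimensional ball of this radius has volume at most $(2\pi e/q)^{q/2}(\alpha\sqrt{2q})^q\le(6\alpha)^q$. Thus (F3) gives
$$e^{-p}/2\le(6\alpha C_0)^q=e^{-q},$$
and so $\dim W\le p+1$.

Third, $\Sigma'\succeq\alpha^2\Pi_{W^\perp}$. Jensen's inequality and (F4), applied to the isotropic body $\Sigma'^{-1/2}(Q'-a)$, yield
$$\alpha\,\mathbb E\|\Pi_{W^\perp}g\|_{Q'-a}\le\mathbb E\|\Sigma'^{1/2}g\|_{Q'-a}\le C\ln(2D).$$

With probability at least $1-\beta$, Lemma 4.1 now provides $z$ with $\|\Gamma z-a\|_{Q'-a}\le1$, that is, $\Gamma z\in Q'$. ∎

**Theorem 4.3.** Let $\delta\in(0,1)$ and $\Lambda=\ln(2nN\kappa/\delta)$, and suppose that $\lambda\ge C\Lambda^3$. There is a randomized learner with at most $K$ columns such that, for every distribution satisfying Assumption 2.1, with probability at least $1-\delta$,
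$$\mathrm{err}(\hat P)\le C\,\frac{nk^2\Lambda^{7/2}}{N\sqrt\lambda}.$$

*Proof.* Set $\eta=1/N$, $\beta=\delta/(2N)$, $s=\lfloor\lambda/2\rfloor-1$ and $p=c_0\sqrt{\lambda/\Lambda^3}$. With suitable constants, $p\ge1$ and $s$ meets the requirement of Lemma 4.2. Draw $\Gamma$ once, independently of the sample.

Let $Q_0\subseteq\mathbb R^D$ be the ball of radius $2\sqrt k$ around the origin. Given a sequence of labeled instances $(\pi,\ell)$, the decoder intersects $Q_0$ with their sets $\mathcal C(\pi,\ell)$. If the intersection has volume zero, it returns the zero matrix. Otherwise it computes the centroid $M$ and covariance $\Sigma$ of the intersection and returns
$$[M,\Sigma^{1/2}g_1,\dots,\Sigma^{1/2}g_s].$$
Each block is read as an $n\times k$ matrix, so the output has $(s+1)k\le K/2$ columns.

We show that a suitable candidate exists. Write $\mathcal C_i=\mathcal C(\pi_i,\ell_i)$. Start with $Q=Q_0$. While some $i$ satisfies $\operatorname{vol}(Q\cap\mathcal C_i)<e^{-p}\operatorname{vol}(Q)$, replace $Q$ by $Q\cap\mathcal C_i$. By Lemma 3.1 and $|P^*|=\sqrt k$, the body $Q$ always contains the ball of radius $\eta/(2\kappa)$ around $P^*$. The number of steps is therefore at most
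$$T=\big\lceil nk\ln(4\sqrt k\,\kappa N)/p\big\rceil=\mathrm O\big(nk\Lambda^{5/2}/\sqrt\lambda\big).$$

The final body does not depend on $\Gamma$, and every $\mathcal C_i$ contains at least an $e^{-p}$ fraction of it. By Lemma 4.2 and a union bound, its random flat meets all $N$ sets $\mathcal C_i$ with probability at least $1-\delta/2$. By (1), the corresponding candidate then has value at least $v_i$ on every $\pi_i$.

Apply Lemma 3.2 conditionally on $\Gamma$. Since $\ln(2N|\mathcal L|)=\mathrm O(k\Lambda)$, the error is $\mathrm O(Tk\Lambda/N)$ with probability at least $1-\delta$. ∎

**Remark 4.4 (Convex programs).** The proof uses only convexity of the sets $X_\pi^v$ and the inequality in Lemma 3.1. It applies unchanged to maximizing a continuous concave function $\varphi_\pi$ over a convex body $X_\pi$ as in Assumption 2.1, provided that $\varphi_\pi(0)=0$ and $\varphi_\pi\ge-1$ on $rB^n$. This includes quadratic and semidefinite programs, as well as LPs with auxiliary variables that are not projected.

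### 4.2 Lower bound

The factor $\sqrt\lambda$ comes from the $p^2$ in Lemma 4.2. For fixed $k$, the next theorem shows that no learner can improve on it beyond logarithmic factors. Appendix A contains the proof.

**Theorem 4.5.** Let $k\le K\le n/10^4$ and $0<\varepsilon\le1/32$. Consider any randomized learner that outputs at most $K$ columns from
$$N\le c_0\,\frac{nk}{\varepsilon\sqrt{\lambda\ln(2\lambda)}}$$
instances. There is a distribution satisfying Assumption 2.1 with $\kappa=n^4$ on which $\mathrm{err}(\hat P)>\varepsilon$ with probability at least $1/16$.

The construction divides each column of the best matrix into blocks of dimension $\Theta(\lambda)$. Each block is a sum of about $\sqrt\lambda$ hidden vectors. An instance tests one summand, tolerates the others, and reveals nothing about them. The learner must therefore see most of the summands.

## 5 Few-shot learning for symmetric LPs

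We now add a condition under which the saving is $\lambda$ instead of $\sqrt\lambda$.

**Assumption 5.1.** Every instance has at most $m$ constraints and is *$\rho$-symmetric*, meaning that $-X_\pi\subseteq\rho X_\pi$, where $\rho\ge1$.

This holds for constraints $-b'\le Ax\le b$ with $b_j/b'_j\in[1/\rho,\rho]$. An example with $\rho=1$ is maximum flow on a fixed undirected graph with varying capacities, written in coordinates on the space of flows.

### 5.1 Learning method

Delete zero rows and scale each constraint to the form $a_j^\top x\le1$. Then $|a_j|\le\kappa$, and $a_j^\top x\in[-\rho,1]$ on $X_\pi$.

The decoder maintains a center $M\in\mathbb R^D$ and a positive definite $D\times D$ matrix $H$, starting from $(0,I)$. Write $|x|_H^2=x^\top Hx$. For an instance $\pi$ with label $\ell=(y,v)$, put $\phi_j=a_jy^\top\in\mathbb R^D$, so that $\langle\phi_j,P\rangle=a_j^\top Py$. The *update* $(M,H)\mapsto(M',H')$ has two steps.

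1. Let $M'$ be the point of $\mathcal C^\circ(\pi,\ell)$ closest to $M$ in $|\cdot|_H$.
2. Start with $H'=H$. For each $j$ in turn, add $\phi_j\phi_j^\top$ to $H'$ if $\phi_j^\top H'^{-1}\phi_j>1$.

An added vector satisfies $\phi_j^\top H'^{-1}\phi_j<1$ from then on. So after the update, $\phi_j^\top H'^{-1}\phi_j\le1$ for all $j$. If $q$ vectors were added, the *cost* of the update is $|M'-M|_H^2+q$.

After processing its sequence, the decoder returns $[M,H^{-1/2}g_1,\dots,H^{-1/2}g_s]$, with $s$ and $\Gamma$ as in Theorem 4.3. If it encounters an empty set $\mathcal C^\circ$, it returns zero. The learner selects among the candidates as in Section 3.2.

### 5.2 Upper and lower bounds

**Theorem 5.2.** Let $\eta,\delta\in(0,1)$ and $\Lambda=\ln(2nmN\kappa/(\eta\delta))$, and suppose that $\lambda\ge C\Lambda$. Under Assumptions 2.1 and 5.1, with probability at least $1-\delta$,
$$\mathrm{err}(\hat P)\le4\eta+C\,\frac{\rho^2nk^2\Lambda^4}{\eta^2\lambda N}.$$
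In particular, with $\eta=\varepsilon/8$, error $\varepsilon$ is attained from $\tilde{\mathrm O}(\rho^2k^3\varepsilon^{-3}\,n/K)$ instances.

*Proof.* Put $p=c_0\eta^2\lambda/\Lambda^2$. Starting from $(0,I)$, apply the update of some $(\pi_i,\ell_i)$ whose cost exceeds $p$, for as long as one exists. We first bound the total cost.

At most $Nm$ vectors $\phi_j$ occur, and each is added at most once. Each addition at least doubles $\det H$, while $H\preceq(1+Nm\kappa^2)I$ throughout. The total number of additions is thus $\mathrm O(nk\Lambda)$.

In each update, both $M'$ and $P^*$ lie in $\mathcal C^\circ(\pi_i,\ell_i)$. Hence $|\langle\phi_j,M'-P^*\rangle|\le2\rho$ for all $j$. The Pythagorean inequality for projection onto a convex set gives
$$|M'-P^*|_{H'}^2\le|M-P^*|_H^2-|M'-M|_H^2+4\rho^2q.$$
Initially $|M-P^*|_H^2=k$. Summing over the updates shows that their total cost is $\mathrm O(\rho^2nk\Lambda)$. The procedure therefore stops within
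$$T=\mathrm O\big(\rho^2nk\Lambda^3/(\eta^2\lambda)\big)$$
steps, at a state $(M,H)$ independent of $\Gamma$.

Fix $i$, and let $(M',H')$ be the result of applying its update to this final state. That update has cost at most $p$. Put $a=H^{1/2}(M'-M)$ and $\psi_j=H^{-1/2}\phi_j$. Let $J$ index the added vectors, and let $W=\operatorname{span}\{\psi_j:j\in J\}$. Then $|a|^2\le p$ and $\dim W\le p$. Moreover, for every $j$,
$$|\Pi_{W^\perp}\psi_j|^2\le\psi_j^\top\Big(I+\sum_{j'\in J}\psi_{j'}\psi_{j'}^\top\Big)^{-1}\psi_j=\phi_j^\top H'^{-1}\phi_j\le1.$$
The gauge $\|x\|=\frac2\eta\max_j|\langle\psi_j,x\rangle|$ thus satisfies $\mathbb E\|\Pi_{W^\perp}g\|\le\frac2\eta\sqrt{2\ln(2m)}$.

By the choice of $p$, Lemma 4.1 applies with $\beta=\delta/(2N)$. With probability at least $1-\beta$, it gives $z$ with $\|\Gamma z-a\|\le1$. This means that the matrix $E=H^{-1/2}(\Gamma z-a)$ satisfies $Ey_i\in\frac\eta2(X_{\pi_i}\cap-X_{\pi_i})$. Since $M'\in\mathcal C^\circ(\pi_i,\ell_i)$, we obtain
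$$M+H^{-1/2}\Gamma z=M'+E\in\mathcal C(\pi_i,\ell_i).$$
A union bound over $i$, together with (1) and Lemma 3.2, completes the proof. ∎

**Remark 5.3 (Training time).** Each set $\mathcal C^\circ$ is defined by at most $m+1$ linear inequalities whose right-hand sides are computed from LP values. The learner therefore solves $\exp(\tilde{\mathrm O}(\rho^2k^3\varepsilon^{-2}n/K))$ LPs and convex quadratic programs of polynomial size. This number is quasi-polynomial when $k$, $\rho$, $1/\varepsilon$ and $n/K$ are polylogarithmic and $m$, $\kappa$ and $1/\delta$ are polynomial in $n$.

For fixed $k$, $\rho$ and $\varepsilon$, Theorem 5.2 is optimal up to logarithmic factors. The proof is again in Appendix A.

**Theorem 5.4.** Let $k\le K\le n/10^4$ and $0<\varepsilon\le1/32$. If $N\le c_0nk/(\varepsilon\lambda)$, the conclusion of Theorem 4.5 holds with a distribution of $1$-symmetric LPs that have $\mathrm O(n)$ constraints.

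## 6 Conclusion

Projections for LPs can be learned from far fewer instances than there are variables. Against a comparator of fixed dimension, $K$ columns bring the sample complexity to $\tilde\Theta(n/(\varepsilon\sqrt K))$. For nearly symmetric LPs of polynomial size, at fixed accuracy, the optimal product of samples and columns is $\tilde\Theta(n)$. In both cases, the rate is attained by drawing random columns from distributions learned from data.

## 7 Limitations and discussions

Our upper and lower bounds differ by a factor of $k$, which is the cost of naming $y$ in a label. Under Assumption 2.1, Lemma 3.1 and a net of $k$-column matrices already give an $\tilde{\mathrm O}(nk/\varepsilon^2)$ bound. At constant accuracy, Theorem 4.3 improves on this once $\lambda$ exceeds about $k^2$. We also do not know whether the dependence on $\log\kappa$ can be removed.

The instances in Theorem 4.5 have $\mathrm O(n)+\exp(\mathrm O(\lambda\ln2\lambda))$ constraints. They have polynomial size if $\mathrm O(\lambda^3)$ unprojected auxiliary variables are allowed. Without such variables, for asymmetric LPs with polynomially many constraints, we only locate the rate between $n/K$ and $n/\sqrt K$.

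Finally, our learners enumerate labeled sequences. The results concern the amount of data required, and we do not claim a practical training method.

## Appendix A. Proofs of the lower bounds

Put $h=\lfloor(n-1)/2\rfloor$, $q=\lceil100\lambda\rceil$, $d=32q$, $L=d^3$ and $\gamma=5\sqrt{(\ln d)/d}$. The hypotheses give $n\ge10^4$ and $3200\le d\le n/3\le h$.

The first lemma forces a learner to divide its $K$ columns among $k$ groups of instances.

**Lemma A.1.** There are $G_1,\dots,G_k\in\mathbb R^{h\times(n-1)}$ with $\|G_j\|_{\rm op}\le3\sqrt n$ and the following property. For every subspace $F\subseteq\mathbb R^{n-1}$ of dimension at most $K$, at least $k/2$ indices $j$ admit a subspace $F_j$ of dimension at most $q$ such that
$$\operatorname{dist}(x,F_j)\le|G_jx|\quad\text{for all }x\in F.$$

*Proof.* Take independent standard Gaussian matrices. The norm bounds fail with probability at most $ke^{-n/2}$ [8]. We may assume that $q<K=\dim F$. Let the columns of $U$ be an orthonormal basis of $F$.

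If $G_jU$ has at most $q$ singular values below $1$, the corresponding right singular vectors, mapped by $U$, span a suitable $F_j$. Otherwise some $V_j\in\mathbb R^{K\times q}$ with orthonormal columns satisfies $\|G_jUV_j\|_{\rm op}\le1$.

The $a\times b$ matrices with orthonormal columns have a $1/100$-net in operator norm of size at most $e^{6ab}$. Replace $U$ and $V_j$ by nearby net points $\tilde U$ and $\tilde V_j$. Under the norm bounds,
$$\|G_j\tilde U\tilde V_j\|_{\rm op}\le1+0.06\sqrt n\le0.07\sqrt n,\qquad\text{so}\qquad\|G_j\tilde U\tilde V_j\|_{\rm F}^2\le hq/50.$$
For fixed net points, the squared Frobenius norm is a $\chi^2$ variable with $hq$ degrees of freedom. The last event therefore has probability at most $(e/50)^{hq/2}\le e^{-hq}$, independently over $j$.

Since $h-6K\ge n/6$ and $qk\ge100K$, the probability that some net points satisfy it for at least $k/2$ indices is at most
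$$2^ke^{6nK}\big(e^{6Kq-hq}\big)^{k/2}\le\exp(k+6nK-nqk/12)\le e^{-nK}.$$
The two failure probabilities sum to less than one. ∎

The second lemma gives vectors most of which remain nearly orthogonal to all the others after any small subspace is projected out.

**Lemma A.2.** There are unit vectors $f_1,\dots,f_L\in\mathbb R^d$ with the following property. For every subspace $E$ of dimension at most $q$, with $\Pi=\Pi_{E^\perp}$, at least $L/2$ indices $i$ satisfy
$$f_i^\top\Pi f_i\ge1/2\qquad\text{and}\qquad|f_i^\top\Pi f_{i'}|\le\gamma\quad\text{for all }i'\ne i.\tag{2}$$

*Proof.* Draw the $f_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. The projections in question have a $1/d$-net in operator norm of size at most $(3d)^{d^2}$. Fix $\Pi$ in this net.

Since $\mathbb E[1-f_i^\top\Pi f_i]\le1/32$, we have $\Pr[f_i^\top\Pi f_i<3/4]\le1/8$. By Hoeffding's inequality, this happens for more than $L/4$ indices with probability at most $e^{-L/32}$.

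Join distinct indices $i,i'$ by an edge if $|f_i^\top\Pi f_{i'}|>4\sqrt{(\ln d)/d}$. Given $f_{i'}$, an edge has probability at most $2d^{-8}$. Suppose that more than $L/4$ vertices are not isolated. Two-coloring a spanning forest of these vertices gives a set $I$ of at least $L/8$ vertices, each with a neighbor outside $I$. For fixed $I$, condition on the vectors outside $I$. The vertices of $I$ then have such neighbors independently, each with probability at most $2d^{-5}$. So the supposed event has probability at most $2^L(2d^{-5})^{L/8}\le e^{-L}$.

For $d\ge3200$, we have $(3d)^{d^2}(e^{-L/32}+e^{-L})<1$. Some choice of vectors thus avoids both events for every net point. Passing from the net to an arbitrary $\Pi$ changes each $f_i^\top\Pi f_{i'}$ by at most $1/d$, which gives (2). ∎

*Proof of Theorems 4.5 and 5.4.* Take $\sigma=\lceil1/(16\gamma)\rceil$ for Theorem 4.5 and $\sigma=1$ for Theorem 5.4. In both cases, $(\sigma-1)\gamma\le1/16$ and $\sigma\le\sqrt d$.

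**Instances.** Let $B=\lfloor h/d\rfloor$. Since $\dim\ker G_j\ge h$, we can choose $Bd$ orthonormal vectors in $\ker G_j$ and group them into matrices $U_{j,1},\dots,U_{j,B}$ with $d$ columns each. The instance $\pi(j,l,i)$ has variables $(t,x)\in\mathbb R\times\mathbb R^{n-1}$. It maximizes $t$ subject to
$$|t|\le1,\qquad\|x\|_\infty\le n,\qquad\|G_jx\|_\infty\le1/n,$$
$$U_{j,l}^\top x-tf_i\in(\sigma-1)\operatorname{conv}\{\pm f_{i'}:i'\ne i\}+[-1/n,1/n]^d.\tag{3}$$
The feasible region is a $1$-symmetric polytope lying between the balls of radii $n^{-2}$ and $n^2$. If $\sigma=1$, it has $\mathrm O(n)$ constraints. In general, the polytope on the right of (3) has $\mathrm O(L^2)$ edge directions, and hence $\exp(\mathrm O(d\ln d))$ facets.

**Distribution.** Give each pair $(j,l)$ exactly $\sigma$ *slots*, for a total of $S=kB\sigma$. Assign to each slot an independent uniform index $i\in\{1,\dots,L\}$, and hence an instance $\pi(j,l,i)$. With probability $32\varepsilon$, the distribution returns the instance of a uniformly random slot. Otherwise it returns the LP with zero objective on $[-1,1]^n$.

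Let $I_{j,l}$ be the set of indices assigned to the slots of $(j,l)$, and put
$$x_j=\sum_{l=1}^BU_{j,l}\sum_{i\in I_{j,l}}f_i.$$
Then $G_jx_j=0$ and $|x_j|\le\sigma\sqrt B\le\sqrt n$. The point $(1,x_j)$ also satisfies (3) for every $l$ and every $i\in I_{j,l}$. The $k$ columns $(1,x_j)$ therefore attain value $1$ on every slot, and $\mathrm{OPT}_k=32\varepsilon$.

**Value of a fixed matrix.** Let $P$ have at most $K$ columns. Let $F$ be the image of its column space under $(t,x)\mapsto x$. Call $j$ *restricted* if Lemma A.1 provides a subspace $F_j$.

For restricted $j$ and any $l$, apply Lemma A.2 to $E=U_{j,l}^\top F_j$, and let $i$ satisfy (2). If $(t,x)$ lies in the column space of $P$ and is feasible for $\pi(j,l,i)$, then
$$|\Pi U_{j,l}^\top x|\le\operatorname{dist}(x,F_j)\le|G_jx|\le n^{-1/2}.$$
Applying $f_i^\top\Pi$ to (3) gives
$$t\,f_i^\top\Pi f_i\le n^{-1/2}+(\sigma-1)\gamma+\sqrt d/n\le1/8.$$
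Thus, for every restricted $j$ and every $l$, we have $u(P,\pi(j,l,i))\le1/4$ for at least half of the indices $i$.

**Error of the learner.** Suppose that $N\le S/(128\varepsilon)$. In expectation, at most $S/4$ slots are drawn in training. Condition on the sequence of draws, the indices of the drawn slots, and the learner's randomness. This fixes $\hat P$, while the indices of the other slots remain uniform.

At least $S/2$ slots belong to restricted groups, so in expectation at least $S/4$ of these were not drawn. Each such slot has value at most $1/4$ with conditional probability at least $1/2$. Therefore
$$\mathbb E\,\mathrm{err}(\hat P)\ge32\varepsilon\cdot\tfrac14\cdot\tfrac12\cdot\tfrac34=3\varepsilon.$$
Since the error is at most $32\varepsilon$, it exceeds $\varepsilon$ with probability at least $1/16$. The same then holds for some fixed assignment of indices.

Finally, $S=\Omega(nk\sigma/\lambda)$. The two choices of $\sigma$ give $S=\Omega\big(nk/\sqrt{\lambda\ln(2\lambda)}\big)$ and $S=\Omega(nk/\lambda)$, respectively. ∎

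## Appendix B. Derivation of (F4)

The estimate, and the idea of proving it by stochastic localization, are due to Bizeul and Klartag [3]. We use Klartag's Poincaré inequality [16]: a log-concave measure on $\mathbb R^D$ with covariance $\Sigma$ satisfies
$$\operatorname{Var}f\le C\ln(2D)\,\|\Sigma\|_{\rm op}\,\mathbb E|\nabla f|^2$$
for all smooth $f$.

Stochastic localization [9, 19] gives random log-concave probability measures $\mu_t$ on $Q$, starting from the uniform one and driven by a Brownian motion $w_t$. Their means and covariances satisfy
$$da_t=\Sigma_t\,dw_t,\qquad d\Sigma_t=\sum_iH_{i,t}\,dw_{i,t}-\Sigma_t^2\,dt.$$
Here $H_{i,t}=\mathbb E_{\mu_t}[\xi_i\,\xi\xi^\top]$ with $\xi=X-a_t$, and $a_0=0$, $\Sigma_0=I$. Let $\tau$ be the first time at which $\|\Sigma_t-I\|_{\rm op}=1/2$.

For a unit vector $\theta$, put $H_\theta=\sum_i\theta_iH_{i,t}$. By the Cauchy–Schwarz and Poincaré inequalities,
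$$\|H_\theta\|_{\rm F}^2=\mathbb E_{\mu_t}[\langle\theta,\xi\rangle\,\xi^\top H_\theta\xi]\le C\sqrt{\ln(2D)}\,\|\Sigma_t\|_{\rm op}^{3/2}\|H_\theta\|_{\rm F}.$$
Symmetry of third moments gives $\theta^\top(\sum_iH_{i,t}^2)\theta=\|H_\theta\|_{\rm F}^2$. Hence $\sum_iH_{i,t}^2\preceq\nu I$ for $t\le\tau$, where $\nu=C\ln(2D)$.

Let $Z_t=\int_0^{t\wedge\tau}\sum_iH_i\,dw_i$. The second derivative of $\operatorname{tr}e^Z$ in a symmetric direction $H$ is at most $\operatorname{tr}(e^ZH^2)$. Itô's formula therefore gives $\mathbb E\operatorname{tr}e^{\alpha Z_t}\le De^{\alpha^2\nu t/2}$ for all real $\alpha$. If $\tau\le t_0\le1/9$, then $\|Z_{t_0}\|_{\rm op}\ge1/2-9t_0/4\ge1/4$. Taking $\alpha=\pm1/(4\nu t_0)$ and $t_0=c_0/\ln^2(2D)$, we obtain
$$\Pr[\tau\le t_0]\le2De^{-1/(32\nu t_0)}\le1/4.$$

The martingale $Y_t=a_{t\wedge\tau}+w_t-w_{t\wedge\tau}$ has a symmetric diffusion coefficient that is at least $I/2$. The function $V(t,x)=\mathbb E\|x+\frac12\sqrt{t_0-t}\,g\|_Q$ is convex and Lipschitz in $x$, and it satisfies $\partial_tV=-\frac18\Delta V$ for $t<t_0$. By Itô's formula, $V(t,Y_t)$ is a submartingale. Since $a_t\in Q$, it follows that
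$$\tfrac12\sqrt{t_0}\,\mathbb E\|g\|_Q\le\mathbb E\|Y_{t_0}\|_Q\le1+\Pr[\tau\le t_0]\sqrt{t_0}\,\mathbb E\|g\|_Q.$$
Thus $\mathbb E\|g\|_Q\le4/\sqrt{t_0}=\mathrm O(\ln(2D))$. ∎
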